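# ON THE OPTIMAL NUMBER OF PIECES IN POLYHEDRAL APPROXIMATION OF L-CONVEX AND M-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Murota proved that closed L-/M-convex functions are limits of polyhedral functions of the same kind. We determine how many affine pieces are needed, in the worst case, for uniform error $\varepsilon$ on a cube of fixed dimension $n\ge2$. For Lipschitz L$^\natural$-convex functions, and also for Lipschitz M$^\natural$-convex functions, the order is $\varepsilon^{-n}$. This is the square of the Dudley–Bronshtein–Ivanov order for approximants that are only required to be convex. When the gradient is Hölder continuous with exponent $\beta$, the order for L$^\natural$-convex functions becomes $\varepsilon^{-n/(1+\beta)}$. For M$^\natural$-convex functions with $n\ge13$ it remains $\varepsilon^{-n}$, even when the gradient is Lipschitz.

**Keywords:** Discrete convex analysis, L-convex function, M-convex function, polyhedral approximation, lower bound

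## 1. Introduction

Discrete convex analysis [6] rests on two mutually conjugate classes, the L-convex and the M-convex functions. Both were extended from integer to real variables by Murota and Shioura [8, 9, 10]. We work with the variants called L$^\natural$- and M$^\natural$-convex functions, which in $n$ variables are equivalent to L- and M-convex functions in $n+1$ variables.

Murota [7] showed that a closed proper L$^\natural$-convex function $g$ is a limit of polyhedral L$^\natural$-convex functions, uniformly on compact subsets of the relative interior of $\operatorname{dom}g$. For an M$^\natural$-convex function $f$ he obtained uniform convergence on compact subsets of $\operatorname{dom}f$. His approximants are interpolants on uniform grids in the first case, and conjugates of such interpolants in the second. These theorems do not say how complicated an approximant of a given accuracy has to be.

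For ordinary convexity the answer is classical. By the theorem of Dudley [4] and Bronshtein–Ivanov [2], a Lipschitz convex function on an $n$-dimensional cube is within $\varepsilon$ of a maximum of $O(\varepsilon^{-n/2})$ affine functions, and a positive definite quadratic needs that many. A uniform grid uses on the order of $\varepsilon^{-n}$ pieces for the Lipschitz class. One might therefore expect an adaptive construction to do much better than that of [7].

We prove that in the worst case it cannot. The table gives the exact orders for fixed $n$. Here $\beta=0$ stands for the unit Lipschitz class on a cube, and $0<\beta\le1$ for its members whose gradient is $\beta$-Hölder with constant one.

| Function and approximant | Number of pieces | Range |
|---|---|---|
| convex (known) | $\varepsilon^{-n/2}$ | $n\ge1$, $0\le\beta\le1$ |
| L$^\natural$-convex (Theorem 3.1) | $\varepsilon^{-n/(1+\beta)}$ | $n\ge2$, $0\le\beta\le1$ |
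| M$^\natural$-convex (Theorem 4.1) | $\varepsilon^{-n}$ | $n\ge2$, $\beta=0$; or $n\ge13$, $0\le\beta\le1$ |

The upper bounds come from error estimates for the constructions of [7]. Our main contribution is the lower bounds, which apply to all polyhedral approximants of the given kind. For $\beta=0$ and $n\ge2$, a single function attains the order $\varepsilon^{-n}$ up to a logarithmic factor for all small $\varepsilon$. We also remove the restriction to the relative interior from Murota's theorem for L$^\natural$-convex functions.

It was observed in [7] that sampling on a grid can destroy M$^\natural$-convexity. The last row of the table shows that, for $n\ge13$, no other method recovers the accuracy that sampling gives for functions with Lipschitz gradient.

Two other lines of work are related. Bonito et al. [1] show that on the order of $\varepsilon^{-n}$ sample points, fixed in advance, are needed to recover Lipschitz convex functions uniformly. That bound comes from lack of information, whereas our approximant may be chosen with full knowledge of the function. Choné and Le Meur [3] noticed that restricting the directions of the walls of a piecewise linear convex function imposes signs on its mixed second derivatives, which can prevent convergence. We use sign conditions of this kind for targets that satisfy them, so that convergence holds and its cost is the issue.

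The idea of the lower bound can be seen in the plane, with coordinates $(a,b)$. There the walls of a polyhedral L$^\natural$-convex function have only three directions, as in the honeycombs of Knutson and Tao [5]. We take the function $a^2/2$ and modify it far above and far below the $a$-axis. The upper modification forces the vertical walls of any good approximant to be nearly symmetric about $a=0$. The lower one forces near symmetry about $a=\alpha$. The two reflections compose to a translation by $2\alpha$. Hence an error below a small multiple of $\alpha$ forces walls at spacing $O(\alpha)$, although spacing of order $\sqrt\alpha$ would suffice for $a^2/2$ alone.

Section 2 collects the facts we need. Section 3 treats L$^\natural$-convex functions and Section 4 treats M$^\natural$-convex functions.

## 2. Preliminaries

### 2.1. Convex functions

We follow [12] for convex analysis. Put $Q=[-1,1]^n$ and $t_+=\max(t,0)$. The function $\delta_S$ equals $0$ on $S$ and $+\infty$ elsewhere. The letters $c,C$ denote positive constants that depend only on $n$ and may change between occurrences.

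A function *has at most $N$ pieces* on a cube if it coincides there with a maximum of $N$ affine functions.

**Definition 2.1.** The class $\mathcal C^0$ consists of the convex functions $f$ with $\operatorname{dom}f=Q$ and $|f(x)-f(y)|\le\|x-y\|_1$ on $Q$. For $0<\beta\le1$, the class $\mathcal C^\beta$ consists of those $f\in\mathcal C^0$ that are continuously differentiable on $Q$ and satisfy
$$\|\nabla f(x)-\nabla f(y)\|_\infty\le\|x-y\|_\infty^\beta\qquad(x,y\in Q).$$

### 2.2. L-convex functions

Let $V=\{0,1,\dots,n\}$. Write $\chi_S$ for the characteristic vector of $S\subseteq V$, with $\chi_u=\chi_{\{u\}}$ and $\mathbf 1=\chi_V$. The *lift* of a function $g$ on $\mathbb R^n$ is the function $g(p_1-p_0,\dots,p_n-p_0)$ on $\mathbb R^V$. We denote it by the same letter and identify points of $\mathbb R^V$ that differ by a multiple of $\mathbf 1$. In particular, $\sum_{u\in V}\partial_ug=0$ wherever $g$ is differentiable.

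**Definition 2.2.** A convex function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *L$^\natural$-convex* if its lift is submodular:
$$g(p)+g(p')\ge g(p\vee p')+g(p\wedge p')\qquad(p,p'\in\mathbb R^V).$$

This is equivalent to the definition by translation-submodularity used in [7]; see [6, 10]. The property is preserved by nonnegative combinations, addition of affine functions, restriction to boxes, substitutions $p\mapsto z+\lambda p$ with $\lambda\ne0$, mollification and finite pointwise limits.

A smooth function on $\mathbb R^n$ is L$^\natural$-convex exactly when
$$\partial_u\partial_{u'}g\le0\qquad(u,u'\in V,\ u\ne u').\tag{2.1}$$
Indeed, (2.1) expresses submodularity. It also makes the Hessian of the lift a weighted graph Laplacian, which is positive semidefinite.

**Proposition 2.1** ([6, Chapter 7], [7, Lemma 3.6]). *Let $g$ be L$^\natural$-convex and finite on $Q$. Divide $Q$ into $k^n$ equal cubes, and each cube into the $n!$ simplices given by the orderings of its local coordinates. The piecewise linear interpolant of $g$, extended by $+\infty$ outside $Q$, is polyhedral L$^\natural$-convex.*

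Let $\mathcal L^\beta$ be the set of L$^\natural$-convex members of $\mathcal C^\beta$. Let $N_{\rm L}(g,\varepsilon)$ be the least number of pieces on $Q$ of a polyhedral L$^\natural$-convex function $h$ with $|h-g|\le\varepsilon$ on $Q$.

### 2.3. M-convex functions

**Definition 2.3.** Let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$ and let $e_0=0$. A convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *M$^\natural$-convex* if, whenever $x,y\in\operatorname{dom}f$ and $x_i>y_i$, there is an index $j$, with $j=0$ or $x_j<y_j$, such that
$$f(x)+f(y)\ge f(x-t(e_i-e_j))+f(y+t(e_i-e_j))$$
for all sufficiently small $t\ge0$.

This property is preserved by restriction to boxes and by positive scaling of the argument or of the values. We define $\mathcal M^\beta$ and $N_{\rm M}(f,\varepsilon)$ as above, with M$^\natural$ in place of L$^\natural$.

### 2.4. Conjugacy

The conjugate of $f$ is $f^\bullet(p)=\sup_x\{\langle p,x\rangle-f(x)\}$.

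**Theorem 2.2** ([9, Theorem 1.1], [8, Theorem 5.1]). *Conjugation is a bijection between closed proper M$^\natural$-convex functions and closed proper L$^\natural$-convex functions. It restricts to a bijection between their polyhedral members.*

**Lemma 2.3.** *Let $h$ be polyhedral L$^\natural$-convex or polyhedral M$^\natural$-convex, with at most $N$ pieces on a cube $KQ$, where $K>0$. Then $(h+\delta_{KQ})^\bullet$ is a maximum of at most $CN$ affine functions.*

*Proof.* The cube is covered by at most $N$ cells of the form $\arg\min(h+\delta_{KQ}-\langle x,\cdot\rangle)$. Such a cell is an L$^\natural$- or M$^\natural$-convex polyhedron [6, 8]. It is thus described by bounds on coordinates and their differences in the first case, and by bounds on sums of coordinates in the second. It therefore has at most $2^{n+1}$ facets and at most $C$ vertices. The supremum defining the conjugate is attained at a vertex of a cell. □

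**Lemma 2.4.** *Let $g$ be closed proper L$^\natural$-convex, and let $S$ be a nonempty compact subset of $\operatorname{ri}(\operatorname{dom}g)$. After a positive scaling of the argument and the values, $g$ agrees on $S$ with a member of $\mathcal L^0$. The corresponding statement holds for M$^\natural$-convex functions and $\mathcal M^0$.*

*Proof.* The function $g$ is Lipschitz on a neighborhood of $S$ in the affine hull of its domain. After scaling, we may therefore assume that $S\subseteq Q$ and that $g$ has a subgradient in $Q$ at each point of $S$. Then $(g^\bullet+\delta_Q)^\bullet+\delta_Q$ agrees with $g$ on $S$. It lies in the required class by Theorem 2.2. □

## 3. Approximation of L-convex Functions

### 3.1. Theorems

**Theorem 3.1.** *Let $n\ge2$ and $0\le\beta\le1$. For $0<\varepsilon\le1$,*
$$c\,\varepsilon^{-n/(1+\beta)}\le\sup_{g\in\mathcal L^\beta}N_{\rm L}(g,\varepsilon)\le C\varepsilon^{-n/(1+\beta)}.$$

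*Proof.* See Section 3.2.3. □

The function giving the lower bound depends on $\varepsilon$. This dependence can be removed at a logarithmic cost.

**Theorem 3.2.** *For every $n\ge2$ there is $g\in\mathcal L^0$ such that, for all sufficiently small $\varepsilon>0$,*
$$N_{\rm L}(g,\varepsilon)\ge c\,\varepsilon^{-n}\big(\log(1/\varepsilon)\big)^{-4n}.$$

*Proof.* See Section 3.2.4. □

For general effective domains we obtain two strengthenings of [7, Theorem 3.2].

**Theorem 3.3.** *Let $g$ be a closed proper L$^\natural$-convex function on $\mathbb R^n$.*

(1) *Let $S\subseteq\operatorname{ri}(\operatorname{dom}g)$ be compact. For $0<\varepsilon\le1$ there is a polyhedral L$^\natural$-convex function that is within $\varepsilon$ of $g$ on $S$ and has $O(\varepsilon^{-n})$ pieces on a cube containing $S$. The implied constant depends on $g$ and $S$.*

(2) *Some nonincreasing sequence of polyhedral L$^\natural$-convex functions converges to $g$ uniformly on every compact subset of $\operatorname{dom}g$.*

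*Proof.* See Section 3.2.5. □

**Remark 3.1.** Theorems 3.1 and 3.2 need $n\ge2$. Every univariate convex function is L$^\natural$-convex, so the order for $n=1$ is $\varepsilon^{-1/2}$.

### 3.2. Proofs

Throughout, $0<\alpha\le1/4$ and $J=[1,3/2]$. No constant depends on $\alpha$.

#### 3.2.1. A function of two variables

Put
$$\varphi_r(t)=\int_0^{|t|}\min(\tau,r)\,d\tau,\qquad\varphi=\varphi_3,\qquad T(a,b)=\max(0,a,b)-\min(0,a).$$
The function $\theta(a)=\varphi(a)-\varphi_{3-\alpha}(a-\alpha)$ has second derivative $1$ on $(-3,-3+2\alpha)$ and is affine on either side of this interval. It is convex, and $|\theta'|\le\alpha$. Define
$$G^+(a,b)=\varphi(T(a,b-10)),\qquad G^-(a,b)=\varphi_{3-\alpha}(T(\alpha-a,-10-b))+\theta(a).$$
Let $G=G^+$ for $b\ge0$ and $G=G^-$ for $b<0$.

**Lemma 3.4.**

(1) *If $|b|\le10$ or $|b-a|\le10$, then $G^+(a,b)=G^-(a,b)=\varphi(a)$.*

(2) *$G$ is L$^\natural$-convex and is $3$-Lipschitz in each variable.*

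(3) *$G$ is affine on each of the four components of the set where $ab>0$ and $|a|,|b|,|a-b|\ge11$.*

*Proof.* (1) Use the identity $T(a,b)=|a|$, valid for $b\le\max(0,a)$.

(2) The lift of $\varphi_r\circ T$ is $\omega(M-m)$, where $M=\max(p_0,p_1,p_2)$, $m=\min(p_0,p_1)$ and $\omega(t)=\varphi_r(t_+)$. It is convex because $\omega$ is convex and nondecreasing.

Let $p,p'$ give the values $(M,m)$ and $(M',m')$. The values of $M-m$ at $p\vee p'$ and at $p\wedge p'$ are at most
$$\max(M,M')-\max(m,m')\quad\text{and}\quad\min(M,M')-\min(m,m'),$$
respectively. Since $\omega$ is nondecreasing and $\omega(s-t)$ is submodular in $(s,t)$, the lift is submodular. Hence $G^+$ and $G^-$ are L$^\natural$-convex.

By (1), a mollification of $G$ of small radius agrees locally with that of $G^+$ or $G^-$, so it satisfies (2.1). Letting the radius tend to zero shows that $G$ is L$^\natural$-convex. The Lipschitz bound holds because $T$ is $1$-Lipschitz in each variable, $|\varphi_r'|\le r$ and $|\theta'|\le\alpha$.

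(3) On each component, the occurrence of $T$ in the definition of $G$ is affine and at least $3$, and $\theta$ is affine. □

Let $d_1=(1,0)$, $d_2=(0,1)$ and $d_0=(-1,-1)$, and let $D_i$ denote differentiation along $d_i$. A parallelogram $\{z+\sigma d_i+\tau d_j\}$, where $\sigma$ and $\tau$ range over intervals, has *type* $\{i,j\}$. Its area element is $d\sigma\,d\tau$. A function is *separable* on a parallelogram if it is a function of $\sigma$ plus a function of $\tau$.

For $(i,j,k)=(1,0,2),\ (2,0,1),\ (2,1,0)$, consider the trapezoid
$$\{td_i+\tau d_k\mid1\le t\le2,\ 0\le\tau\le t\}.\tag{3.1}$$
On it we have $T=t$. Its sides $\tau=0$ and $\tau=t$ consist of the points $td_i$ and $-td_j$, respectively. The conditions
$$\{\tau\le1\},\qquad\{t\le\tfrac32,\ t-\tau\le1\},\qquad\{t\ge\tfrac32,\ t-\tau\le\tfrac32\}$$
cut out three parallelograms from it. The first has type $\{i,k\}$. The other two have type $\{j,k\}$, and together they cover the part of the trapezoid where $\tau\ge1/2$.

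Let $\mathcal P$ consist of the images of these nine parallelograms under the two maps
$$z\mapsto(0,10)+z,\qquad z\mapsto(\alpha,-10)-z,$$
together with the *central rectangle* $[-3,3]\times[-10,10]$, of type $\{1,2\}$. All members of $\mathcal P$ lie in $\Omega=[-3,3]\times[-12,12]$.

On each image of a trapezoid, $G$ is a function of $t$ plus an affine function, because $\theta$ is affine on $[\alpha-2,\alpha+2]$. Consequently, if $\psi$ is affine on $[10,\infty)$ and on $(-\infty,-10]$, then
$$G(a,b)+\psi(b)\ \text{ is separable on every member of }\mathcal P.\tag{3.2}$$

The next lemma composes the two reflections mentioned in the introduction.

**Lemma 3.5.** *Let $\xi_0,\xi_1,\xi_2$ be $C^1$ functions on $\Omega$ with sum zero. Put*
$$\Delta=\sum_{P\in\mathcal P}\int_P\big(|D_i\xi_j|+|D_j\xi_i|\big),$$
*where $\{i,j\}$ is the type of $P$. Let $|b|\le10$, and assume that $\xi_1(t+\frac12,b)-\xi_1(t,b)\ge\frac14$ for all $t\in J$. Then*
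$$\int_J\big(\alpha-\xi_1(t+2\alpha,b)+\xi_1(t,b)\big)_+\,dt\le C\Delta.$$

*Proof.* For functions of $t$ on an interval, write $y\approx y'$ if $y-y'$ is within $C\Delta$ of some constant in the $L^1$ norm.

Consider an upper trapezoid, and move the origin to $(0,10)$ so that it is given by (3.1). By averaging over its first parallelogram, we find $\tau_0\in[1/2,1]$ such that, with $z(t)=td_i+\tau_0d_k$,
$$\int_1^2|D_i\xi_k(z(t))|\,dt\le2\Delta.$$
Hence $\xi_k(z(t))\approx0$ on $[1,2]$. Integrating $D_k\xi_i$ over $0\le\tau\le\tau_0$ gives $\xi_i(td_i)\approx\xi_i(z(t))$. Integrating $D_k\xi_j$ over $\tau_0\le\tau\le t$, a region covered by the other two parallelograms, gives $\xi_j(-td_j)\approx\xi_j(z(t))$. Since $\xi_i+\xi_j+\xi_k=0$, we obtain
$$\xi_i(td_i)\approx-\xi_j(-td_j).$$
The three trapezoids together yield
$$\xi_1(td_1)\approx-\xi_0(-td_0)\approx\xi_2(td_2)\approx-\xi_1(-td_1).$$

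The same argument applies to the functions $z\mapsto\xi_i((\alpha,-10)-z)$. In the original coordinates we have shown that, on $[1,2]$,
$$\xi_1(t,10)\approx-\xi_1(-t,10),\qquad\xi_1(\alpha+t,-10)\approx-\xi_1(\alpha-t,-10).$$
The central rectangle gives $\int_{-3}^3|\xi_1(a,\pm10)-\xi_1(a,b)|\,da\le\Delta$, so we may replace $\pm10$ by $b$. Substituting $t+\alpha$ for $t$ in the second relation, we get
$$\xi_1(t+2\alpha,b)\approx-\xi_1(-t,b)\approx\xi_1(t,b)\qquad\text{on }J.$$

Thus $y(t)=\xi_1(t+2\alpha,b)-\xi_1(t,b)$ is within $C\Delta$ of its mean $\bar y$ in $L^1(J)$. By the assumption,
$$\bar y=2\int_1^{1+2\alpha}\big(\xi_1(t+\tfrac12,b)-\xi_1(t,b)\big)\,dt\ge\alpha.$$
Hence $(\alpha-y)_+\le|y-\bar y|$, and the claim follows. □

#### 3.2.2. A criterion for lower bounds

Given distinct $o,v,w\in V$, we use the coordinates
$$a=p_v-p_o+\tfrac54,\qquad b=p_w-p_o,\qquad q=(p_u-p_o)_{u\in V\setminus\{o,v,w\}}.$$
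For $n=2$ the vector $q$ is absent. The change from the standard coordinates of $\mathbb R^n$ to $(a,b,q)$ preserves volume. Let $R$ be the region given by $(a,b)\in\Omega$ and $\|q\|_\infty\le2$. On $R$ we have
$$-\tfrac{17}4\le p_u-p_o\le2\qquad(u\ne w),\tag{3.3}$$
and hence $R\subseteq17Q$.

**Definition 3.1.** The triple $(o,v,w)$ is *isolated* for a function $g:\mathbb R^n\to\mathbb R$ if, on $R$,
$$g(p)=G(a,b)+\psi(b)+\sum_{\{u,u'\}\in\Gamma}\psi_{uu'}(p_u-p_{u'}),\tag{3.4}$$
where $\Gamma$ is a set of pairs in $V$ and the following conditions hold.

- The function $\psi$ is affine on $[10,\infty)$ and on $(-\infty,-10]$.
- Each $\psi_{uu'}$ has a $1$-Lipschitz derivative.
- There are disjoint sets $U,W\subseteq V\setminus\{o\}$, with $v\in U$ and $w\in W$, such that every pair of $\Gamma$ containing $v$ lies in $U$, and every pair containing $w$ lies in $W$.

In particular, no pair of $\Gamma$ lies in $\{o,v,w\}$.

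**Lemma 3.6.** *Let $(o,v,w)$ be isolated for $g$, and let $B=\frac18Q$. If $h$ is L$^\natural$-convex and $|h-g|\le\varepsilon$ on $20Q$, where $0<\varepsilon\le c$, then*
$$\int_B\big(\alpha-\partial_oh(p)+\partial_oh(p+2\alpha\chi_v)\big)_+\,dp\le C\varepsilon.\tag{3.5}$$

*Proof.* On $18Q$, mollifications of $h$ converge uniformly, and their gradients converge boundedly almost everywhere. We may therefore assume that $h$ is smooth and within $\varepsilon$ of $g$ near $R$, at the cost of doubling $\varepsilon$. For $u\ne u'$ put $c_{uu'}=-\partial_u\partial_{u'}h\ge0$. Let $Y=[-\frac14,\frac14]^{n-2}$ and $(v_0,v_1,v_2)=(o,v,w)$.

*Step 1: small mixed derivatives.* Suppose that $g$ is separable on a parallelogram $\{z+\sigma\chi_u+\tau\chi_{u'}\}\subseteq R$. The integral of $c_{uu'}$ over it is an alternating sum of the four corner values of $h$. The same sum vanishes for $g$. Therefore
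$$\iint c_{uu'}\,d\sigma\,d\tau\le4\varepsilon.\tag{3.6}$$

Put
$$s=\sum_{u\notin U\cup\{o,w\}}c_{uv}+\sum_{u\notin W\cup\{o,v\}}c_{uw}.$$
For each pair of indices occurring here, no term of (3.4) depends on both variables. Integrating (3.6) over the remaining variables gives
$$\int_{\Omega\times Y}s\le C\varepsilon.\tag{3.7}$$

We claim that also
$$\int_{P\times Y}c_{v_iv_j}\le C\varepsilon\qquad(P\in\mathcal P\text{ of type }\{i,j\}).\tag{3.8}$$
Adding $\sigma\chi_{v_i}$ to $p$ moves $(a,b)$ by $\sigma d_i$. It leaves $q$ fixed if $i\ne0$, and subtracts $\sigma$ from each entry of $q$ if $i=0$. By (3.2) and Definition 3.1, $g$ is separable on every parallelogram in $R$ that is spanned by $\chi_{v_i},\chi_{v_j}$ and projects onto $P$. For type $\{1,2\}$, the claim follows at once from (3.6).

For type $\{0,j\}$, write $P=\{z+\sigma d_0+\tau d_j\}$ with $0\le\sigma\le\sigma_0$, where $\sigma_0\le3/2$. Take the parallelograms above $P$ whose $q$-coordinate at $\sigma=0$ lies in $[-\frac14,\frac74]^{n-2}$. They stay in $R$ and cover $P\times Y$. Since $c_{v_0v_j}\ge0$, integrating (3.6) over this family proves (3.8).

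*Step 2: three functions on each plane.* Define
$$\xi_1=\sum_{u\in U}\partial_uh,\qquad\xi_2=\sum_{u\in W}\partial_uh,\qquad\xi_0=\sum_{u\notin U\cup W}\partial_uh.$$
Their sum is zero. For fixed $q$ we regard them as functions of $(a,b)$, so that $D_1=\partial_v$, $D_2=\partial_w$ and $D_0=-\partial_v-\partial_w$. Then
$$|D_i\xi_j+c_{v_iv_j}|\le3s\qquad(i\ne j).\tag{3.9}$$
For $i=1,2$ this is immediate, even with $s$ on the right. For $i=0$ use the identities
$$D_0\xi_1=D_1\xi_0+D_1\xi_2-D_2\xi_1,\qquad D_0\xi_2=D_2\xi_0+D_2\xi_1-D_1\xi_2,$$
in which the terms $c_{vw}$ cancel. By (3.7)–(3.9), the quantity $\Delta=\Delta(q)$ of Lemma 3.5 satisfies $\int_Y\Delta(q)\,dq\le C\varepsilon$.

*Step 3: the assumption of Lemma 3.5.* Let $a\in[1,2]$, $|b|\le1/4$ and $q\in Y$. By (3.4), the function $t\mapsto g(p+t\chi_U)$ has a $C$-Lipschitz derivative for $|t|\le1/2$. Its derivative at $t=0$ is $a$ plus a function of $q$ alone, because no pair of $\Gamma$ with exactly one element in $U$ contains $v$ or $w$.

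By convexity, $\xi_1(p)$ lies between the backward and forward difference quotients of $h$ along $\chi_U$ with step $\sqrt\varepsilon$. It therefore differs from this derivative of $g$ by at most $C\sqrt\varepsilon$. For $\varepsilon\le c$ we conclude that
$$\xi_1(t+\tfrac12,b,q)-\xi_1(t,b,q)\ge\tfrac12-C\sqrt\varepsilon\ge\tfrac14\qquad(t\in J).$$

*Step 4: conclusion.* The cube $B$ is contained in $J\times[-\frac14,\frac14]\times Y$. Lemma 3.5, integrated over $b$ and $q$, gives
$$\int_B\big(\alpha-\xi_1(p+2\alpha\chi_v)+\xi_1(p)\big)_+\,dp\le C\varepsilon.$$
We have $\partial_v\xi_1=\sum_{u\notin U}c_{uv}\le c_{ov}+c_{vw}+s$. Hence
$$\xi_1(p+2\alpha\chi_v)-\xi_1(p)\le\partial_oh(p)-\partial_oh(p+2\alpha\chi_v)+\int_0^{2\alpha}(c_{vw}+s)(p+t\chi_v)\,dt.$$
The last term has integral at most $C\varepsilon$ over $B$, by (3.7) and by (3.8) for the central rectangle. This proves (3.5). □

**Lemma 3.7.** *Suppose that the pairs $\{o,v\}$ of the isolated triples $(o,v,w)$ of $g$ form a connected graph on $V$. Then every polyhedral L$^\natural$-convex function $h$ with $|h-g|\le c\alpha$ on $20Q$ has at least $c\alpha^{-n}$ pieces on $20Q$.*

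*Proof.* Let $E$ be the set of points $p\in B$ such that $h$ is differentiable at $p+2\alpha\chi_S$ for all $S\subseteq V$, and
$$\partial_oh(p+2\alpha\chi_v)<\partial_oh(p)\tag{3.10}$$
for every isolated triple. Where (3.10) fails, the integrand of (3.5) is at least $\alpha$. For $c$ small enough, Lemma 3.6 thus gives $\operatorname{vol}E\ge\frac12\operatorname{vol}B$.

We show that two points $p,p'\in E$ at which $h$ has the same gradient $x\in\mathbb R^V$ satisfy $\|p'-p\|_\infty<2n\alpha$, where $p_0=p'_0=0$. Otherwise the $n+1$ entries of $p'-p$ have a gap of length at least $2\alpha$. That is, there are $\lambda\in\mathbb R$ and $\emptyset\ne S\subsetneq V$ with
$$p'_u-p_u\ge\lambda+2\alpha\quad(u\in S),\qquad p'_u-p_u\le\lambda\quad(u\notin S).$$
Some isolated triple has exactly one of $o,v$ in $S$. After exchanging $(p,S)$ with $(p',V\setminus S)$ and adjusting $\lambda$ if necessary, we may assume that $v\in S$ and $o\notin S$.

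Both $p$ and $p'$ minimize $h-\langle x,\cdot\rangle$ on $\mathbb R^V$. The set of minimizers is closed under $\vee$, $\wedge$ and addition of multiples of $\mathbf 1$. It therefore contains
$$\big((p'-\lambda\mathbf 1)\vee p\big)\wedge(p+2\alpha\mathbf 1)=p+2\alpha\chi_S.$$
Together with submodularity, this gives
$$\partial_oh(p)=\partial_oh(p+2\alpha\chi_S)\le\partial_oh(p+2\alpha\chi_v),$$
contrary to (3.10).

Each value of the gradient is thus taken on a subset of $E$ of volume at most $(2n\alpha)^n$. So the gradient takes at least $c\alpha^{-n}$ values. □

#### 3.2.3. Proof of Theorem 3.1

*Upper bound.* Let $h$ be the interpolant of Proposition 2.1, with mesh $\eta=2/k$. It has at most $n!\,k^n$ pieces. Write $p\in Q$ as a convex combination $\sum_z\lambda_zz$ of the vertices of its simplex. Then
$$0\le h(p)-g(p)=\sum_z\lambda_z\big(g(z)-g(p)\big)\le n\eta^{1+\beta}.$$
For $\beta=0$ this is the Lipschitz condition. For $\beta>0$, first subtract the terms $\langle\nabla g(p),z-p\rangle$, whose weighted sum is zero, and then use the Hölder condition. It remains to take $k=\lceil2(n/\varepsilon)^{1/(1+\beta)}\rceil$. This argument is also valid for $n=1$.

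*Lower bound.* Put $i^+=i+1$ for $1\le i<n$ and $n^+=1$. The function
$$g_\alpha(p)=\sum_{i=1}^nG\big(p_i+\tfrac54,\ p_{i^+}\big)\qquad(p\in\mathbb R^n)$$
is L$^\natural$-convex and is $6$-Lipschitz in each variable.

Each triple $(0,i,i^+)$ is isolated for $g_\alpha$, with $U=\{i\}$ and $W=\{i^+\}$. Indeed, by (3.3) and Lemma 3.4(1), the $j$-th summand equals $\varphi(p_j+\frac54)$ on $R$ for every $j\ne i$. The summand $j=i^+$ serves as $\psi(b)$. The others correspond to pairs $\{0,j\}$ containing neither $i$ nor $i^+$.

The pairs $\{0,i\}$ connect $V$, so Lemma 3.7 applies. Put $\gamma_\alpha(p)=(g_\alpha(20p)-g_\alpha(0))/120$. This function is $1$-Lipschitz for $\|\cdot\|_1$, and there is $\kappa=\kappa(n)\in(0,1]$ with
$$N_{\rm L}(\gamma_\alpha,\kappa\alpha)\ge c\alpha^{-n}.\tag{3.11}$$
For $\beta=0$, restrict $\gamma_\alpha$ to $Q$ and take $\alpha=\varepsilon/\kappa$.

For $\beta>0$, mollify $\gamma_\alpha$ with a fixed smooth kernel, scaled to have support in the $\ell_1$-ball of radius $\kappa\alpha/2$. The result $\tilde\gamma$ is L$^\natural$-convex and $1$-Lipschitz, and it is within $\kappa\alpha/2$ of $\gamma_\alpha$. For some $A=A(n)\ge2$,
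$$\|\nabla\tilde\gamma(p)-\nabla\tilde\gamma(p')\|_\infty\le A\min\big(1,\|p-p'\|_\infty/\alpha\big)\le A\alpha^{-\beta}\|p-p'\|_\infty^\beta.$$
Hence $g=A^{-1}\alpha^\beta\tilde\gamma+\delta_Q$ belongs to $\mathcal L^\beta$, and (3.11) gives
$$N_{\rm L}\big(g,\ \kappa\alpha^{1+\beta}/(2A)\big)\ge c\alpha^{-n}.$$
Take $\alpha=(2A\varepsilon/\kappa)^{1/(1+\beta)}$.

If either choice gives $\alpha>1/4$, then $\varepsilon\ge c$, and the bound follows from $N_{\rm L}\ge1$. □

#### 3.2.4. Proof of Theorem 3.2

By Lemma 3.4(3), $\gamma_\alpha$ is affine on
$$\Lambda=\{p\mid p_1\ge1,\ p_{i+1}-p_i\ge1\ (1\le i<n)\}$$
and on $-\Lambda$. For $j\ge2$ put $\alpha_j=2^{-j}$, $\rho_j=1/(12nj^2)$ and $z_j=(1,2,\dots,n)/(2nj)$. Define
$$g(p)=\sum_{j\ge2}\rho_j^2\,\gamma_{\alpha_j}\Big(\frac{p-z_j}{\rho_j}\Big)+\delta_Q(p).$$
The $j$-th summand is $\rho_j$-Lipschitz and vanishes at $z_j$. Since $\sum_j\rho_j\le1$, the series converges and $g\in\mathcal L^0$.

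Let $p$ lie in the cube $Q_j=z_j+\rho_jQ\subseteq Q$. Let $l\ne j$ and $m=\min(j,l)$. The first coordinate of $p-z_l$, and each difference of consecutive coordinates, is within $2\rho_j$ of $(1/j-1/l)/(2n)$. This number has absolute value at least
$$1/(4nm^2)=3\rho_m\ge2\rho_j+\rho_l.$$
Hence $(Q_j-z_l)/\rho_l$ is contained in $\Lambda$ or in $-\Lambda$. All summands except the $j$-th are therefore affine on $Q_j$. Restricting an approximant to $Q_j$ and using (3.11), we obtain
$$N_{\rm L}(g,\varepsilon_j)\ge c\,2^{jn},\qquad\text{where }\varepsilon_j=\kappa\rho_j^22^{-j}.$$

Given $\varepsilon\le\varepsilon_2$, choose $j$ with $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$. Then $j\le\log_2(1/\varepsilon)$ and $\varepsilon_j\le32\varepsilon$. Hence $2^j\ge c\,\varepsilon^{-1}(\log(1/\varepsilon))^{-4}$, and the theorem follows from $N_{\rm L}(g,\varepsilon)\ge N_{\rm L}(g,\varepsilon_j)$. □

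#### 3.2.5. Proof of Theorem 3.3

Part (1) follows from Lemma 2.4 and the upper bound in Section 3.2.3.

For (2) we use two known facts about a closed proper L$^\natural$-convex function. It is continuous on its effective domain [11, Theorem 1.2]. If that domain is compact, the function is a uniform limit there of polyhedral L$^\natural$-convex functions [7, Theorem 3.3].

The sets $S_k=\{p\in kQ\mid g(p)\le k\}$ are compact, and we consider only those $k$ for which $S_k\ne\emptyset$. By continuity, each compact subset of $\operatorname{dom}g$ lies in $S_k$ for all large $k$. The polytopes
$$P_k=\Big\{p\ \Big|\ p_j-p_i\le\max_{r\in S_k}(r_j-r_i)\ \ (i,j\in V)\Big\}\supseteq S_k$$
increase with $k$, and each $\delta_{P_k}$ is L$^\natural$-convex.

We check that $P_k\subseteq\operatorname{dom}g$. Let $p\in P_k$. For $i,j\in V$, take a maximizer $r^{ij}$ in the definition of $P_k$, and add a multiple of $\mathbf 1$ so that $r^{ij}_i=p_i$. Then $r^{ij}_j\ge p_j$. Hence $p=\bigwedge_i\bigvee_jr^{ij}$, and this point lies in $\operatorname{dom}g$ by submodularity.

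The second fact, applied to $g+\delta_{P_k}$, gives a polyhedral L$^\natural$-convex function $h_k$ with $|h_k-g|\le4^{-k}$ on $P_k$. Put $g_k=h_k+2\cdot4^{-k}+\delta_{P_k}$. Then
$$g+4^{-k}\le g_k\le g+3\cdot4^{-k}\qquad\text{on }P_k.$$
This implies both $g_{k+1}\le g_k$ and the asserted convergence. □

## 4. Approximation of M-convex Functions

### 4.1. Theorems

**Theorem 4.1.** *Assume either that $n\ge2$ and $\beta=0$, or that $n\ge13$ and $0\le\beta\le1$. For $0<\varepsilon\le1$,*
$$c\,\varepsilon^{-n}\le\sup_{f\in\mathcal M^\beta}N_{\rm M}(f,\varepsilon)\le C\varepsilon^{-n}.$$

*Proof.* See Section 4.2.1. □

**Theorem 4.2.**

(1) *Theorem 3.3(1) remains true with M$^\natural$ in place of L$^\natural$.*

(2) *For every $n\ge2$ there is $f\in\mathcal M^0$ with $N_{\rm M}(f,\varepsilon)\ge c\,\varepsilon^{-n}(\log(1/\varepsilon))^{-4n}$ for all sufficiently small $\varepsilon>0$.*

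*Proof.* See Section 4.2.2. □

**Remark 4.1.** For $n\ge13$ and Lipschitz gradients, the order is $\varepsilon^{-n/2}$ for L$^\natural$-convex functions but $\varepsilon^{-n}$ for M$^\natural$-convex functions. The number $13$ comes from our construction, and we do not claim that it is the smallest possible. We do not determine the order for $\mathcal M^\beta$ when $\beta>0$ and $2\le n\le12$.

### 4.2. Proofs

For $f\in\mathcal C^0$ put $f^*=f^\bullet+\delta_Q$.

**Lemma 4.3.** *The map $g\mapsto g^*$ is a bijection from $\mathcal L^0$ onto $\mathcal M^0$, and*
$$c\,N_{\rm L}(g,\varepsilon)\le N_{\rm M}(g^*,\varepsilon)\le C\,N_{\rm L}(g,\varepsilon).$$

*Proof.* Let $g\in\mathcal C^0$. Since $\operatorname{dom}g=Q$, the conjugate $g^\bullet$ is finite and $1$-Lipschitz for $\|\cdot\|_1$. Thus $g^*\in\mathcal C^0$. At interior points of $Q$ the subgradients of $g$ lie in $Q$, so $g^{**}=g$ there. By continuity, equality holds on all of $Q$. Theorem 2.2 shows that this involution exchanges $\mathcal L^0$ and $\mathcal M^0$.

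If $|h-g|\le\varepsilon$ on $Q$, then $|(h+\delta_Q)^\bullet-g^\bullet|\le\varepsilon$ everywhere. Applying Theorem 2.2 and Lemma 2.3 to approximants of $g$ and of $g^*$ gives the two inequalities. □

#### 4.2.1. Proof of Theorem 4.1

The case $\beta=0$ follows from Theorem 3.1 and Lemma 4.3. Since $\mathcal M^\beta\subseteq\mathcal M^0$, the upper bound holds for every $\beta$.

For the remaining lower bound we construct a strongly convex function to which Lemma 3.7 applies. Let $n\ge13$, and read the indices in $V$ modulo $n+1$. Define an L$^\natural$-convex function by its lift
$$g(p)=\sum_{i\in V}G\big(p_{i+1}-p_i+\tfrac54,\ p_{i+8}-p_i\big)+\frac12\sum_{i\in V}\big((p_{i+2}-p_i)^2+(p_{i+3}-p_i)^2\big).\tag{4.1}$$

We show that each triple $(o,v,w)=(i,i+1,i+8)$ is isolated. By (3.3), any two coordinates other than $p_w$ differ by at most $25/4$ on $R$. Consider the $j$-th term $G(a_j,b_j)$ of the first sum, where $j\ne i$, so that $j+8\ne w$. If $j\ne w$, then $|b_j|\le25/4$. If $j=w$, then $j+1\ne w$, and
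$$|b_j-a_j|=|p_{j+8}-p_{j+1}-\tfrac54|\le\tfrac{15}2.$$
In both cases the term equals $\varphi(p_{j+1}-p_j+\frac54)$, by Lemma 3.4(1).

Thus (3.4) holds with $\psi=0$, and with $\Gamma$ consisting of all pairs at cyclic distance at most $3$ other than $\{i,i+1\}$. Take
$$U=\{i-2,\dots,i+4\}\setminus\{i\},\qquad W=\{i+5,\dots,i+11\}.$$
Since $n+1\ge14$, these sets are disjoint and avoid $i$, and they satisfy Definition 3.1. The pairs $\{i,i+1\}$ connect $V$, so Lemma 3.7 applies to $g$.

The second sum in (4.1) vanishes only on multiples of $\mathbf 1$. Hence $g$ is strongly convex on $\mathbb R^n$, with a modulus depending only on $n$. Its conjugate $f=g^\bullet$ is therefore finite and M$^\natural$-convex, and has a $C$-Lipschitz gradient.

By Lemma 3.4(2), there is $K=K(n)$ such that all subgradients of $g$ at points of $20Q$ lie in $KQ$. Consequently
$$(f+\delta_{KQ})^\bullet=g\qquad\text{on }20Q.\tag{4.2}$$
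Moreover, $\nabla f$ vanishes on $\partial g(0)\subseteq KQ$, so $\|\nabla f\|_\infty\le C$ on $KQ$. For a sufficiently large $A=A(n)$, the function
$$\tilde f(x)=f(Kx)/A+\delta_Q(x)$$
thus has, on $Q$, a gradient that is bounded by $1$ and is $\frac12$-Lipschitz for $\|\cdot\|_\infty$. Since $Q$ has diameter $2$ in this norm, $\tilde f\in\mathcal M^\beta$ for every $\beta\in[0,1]$.

Let $N=N_{\rm M}(\tilde f,\varepsilon)$. Rescaling gives a polyhedral M$^\natural$-convex function $f_1$ that has at most $N$ pieces on $KQ$ and satisfies $|f_1-f|\le A\varepsilon$ there. By Theorem 2.2 and Lemma 2.3, the function $h=(f_1+\delta_{KQ})^\bullet$ is polyhedral L$^\natural$-convex with at most $CN$ pieces. By (4.2), we have $|h-g|\le A\varepsilon$ on $20Q$.

Choose $\alpha=C'\varepsilon$ with $C'=C'(n)$ sufficiently large. Lemma 3.7 gives $CN\ge c\alpha^{-n}$, that is, $N\ge c\,\varepsilon^{-n}$. If this choice gives $\alpha>1/4$, the bound again follows from $N_{\rm M}\ge1$. □

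#### 4.2.2. Proof of Theorem 4.2

For (1), combine Lemma 2.4, Lemma 4.3 and the upper bound in Section 3.2.3. For (2), take $f=g^*$ with $g$ from Theorem 3.2, and apply Lemma 4.3. □
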